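# The Critical Cosine of Expectation Maximization for a Mixture of Two Linear Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate the boundary between the two basins of attraction of the empirical EM algorithm, run without sample splitting, for a symmetric mixture of two linear regressions. At every fixed noise level, and assuming only $n/d\to\infty$, the boundary lies within $o(\sqrt{d/n})$ of the graph of an explicit random field. This determines the widest cone of initial guesses that all lead to the target. As $d\to\infty$, its cosine is $(\mathcal E+o(1))\sqrt{d/n}$, where $\mathcal E$ is the ground state energy of an explicit spherical spin glass. Without noise, $\mathcal E\approx5.37$.

An initial guess that does not depend on the data needs far less alignment. With positive noise and $n\gg d\log n$, the transition occurs at cosine $1/\sqrt n$, and its profile is Gaussian and free of the dimension.

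**Index terms —** Mixture models; expectation-maximization algorithm; basins of attraction; phase retrieval; spin glasses.

## 1 Introduction

A mixture of linear regressions describes data in which each response follows one of several linear laws, and the choice of law is hidden. We study the symmetric model with two components,
$$Y_i=R_i\langle\theta^*,X_i\rangle+\varepsilon_i,\qquad i=1,\dots,n,$$
where $X_i\sim N(0,I_d)$, $\varepsilon_i\sim N(0,\sigma^2)$ and the Rademacher signs $R_i$ are all independent, and $d\ge2$. We rescale so that $\|\theta^*\|=1$. The likelihood is even and nonconcave, so the output of EM depends on where it starts.

Balakrishnan, Wainwright and Yu [1] proved convergence from a ball around $\theta^*$. Klusowski, Yang and Brinda [10] replaced the ball by an unbounded cone: at high signal-to-noise ratio and with sample splitting, an initial cosine above $0.85$ suffices. They also showed that the population operator is anti-contractive at some small cosines, and they reported a simulation in which the limit switches from $-\theta^*$ to $\theta^*$ at a cosine near $0.2$.

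Kwon et al. [12] later proved that population EM converges to $\theta^*$ from the whole open half-space, and obtained finite-sample guarantees with sample splitting. Kwon, Ho and Caramanis [11] removed the splitting. Their guarantees start either from cosine $0.95$, or from a random point followed by a preliminary phase of a modified algorithm. Luo and Hashemi [13] use such a phase in the noiseless model, and [2] gives sharp predictions for related iterations on fresh samples. Uniform deviation bounds like those in [11] can show that a cosine of order $\sqrt{d/n}$, up to logarithms, is sufficient. They give neither a converse nor a constant.

We ask where the boundary between the basins of the *empirical* algorithm lies. We show that

(a) to first order, it is the graph of an explicit empirical process over the equator of $\theta^*$;

(b) its highest point, which fixes the optimal cone in the sense of [10], is given by a spin glass ground state energy;

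(c) its height over a fixed direction is asymptotically Gaussian, of order $1/\sqrt n$.

Several of our tools come from elsewhere. The process in (a) is the first-order Lyapunov–Perron series for a perturbed stable manifold. For (b) we use Lindeberg's method for smoothed maxima [3] and the ground state formula of [4, 9]. Spin glass constants arise in a similar way for extremal cuts of random graphs [7]; see also [14] on projections of Gaussian point clouds. The proof of (c) uses random signs and an auxiliary orbit, in the spirit of [5, 17].

Section 2 describes the operators, Section 3 states the theorems, and Section 4 evaluates the constant and relates it to phase retrieval. Sections 5–8 contain the proofs. Section 9 returns to the simulation of [10]. Supporting lemmas are in Appendix A.

## 2 The Empirical and Population EM Operator

Let $\mathbb P_n$ denote the sample average and $P$ the expectation. Put
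$$\nu=\sqrt{d/n},\qquad \tau^2=1+\sigma^2,\qquad \widehat\Sigma=\mathbb P_n[XX^\top],\qquad \psi_r(y,g)=y\tanh(ryg/\sigma^2).$$
We allow $\sigma=0$ and $r=\infty$, in which case $\psi_r(y,g)=|y|\operatorname{sgn}g$. For $\theta=r\omega$ with $\|\omega\|=1$, the EM operators are
$$M_n(\theta)=\widehat\Sigma^{-1}\mathbb P_n[\psi_r(Y,\langle\omega,X\rangle)X],\qquad M(\theta)=P[\psi_r(Y,\langle\omega,X\rangle)X].$$
Both are odd. The iterates $\theta^{t+1}=M_n(\theta^t)$ use the same data at every step. Lemma A.1 shows that $\delta_n:=\sup_\theta\|M_n(\theta)-M(\theta)\|=O_P(\nu)$.

Write $X=V\theta^*+Z$ with $Z\perp\theta^*$. Since $\psi_r$ is even in $y$, we may take $Y=V+\varepsilon$. Let $S$ be the unit sphere of $(\theta^*)^\perp$, which we call the equator. We use the coordinates
$$[r,\rho,u]=r\big(\rho\,\theta^*+\sqrt{1-\rho^2}\,u\big),\qquad u\in S,$$
so that $r$ is the norm and $\rho$ is the cosine with $\theta^*$. With $G\sim N(0,1)$ independent of $(V,Y)$, define
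$$m(r)=\mathbb E[\psi_r(Y,G)G],\qquad \lambda(r)=1+\frac1{\tau^2}\Big(1+\frac{rm'(r)}{m(r)}\Big),$$
where $rm'(r)=0$ at $r=\infty$. Both functions are continuous on $(0,\infty]$, and $\lambda\ge1+\tau^{-2}$. If $\sigma>0$, then $m$ is bounded, increasing and strictly concave, with $m(0)=0$ and $m'(0)=\tau^2/\sigma^2>1$. Its iterates therefore converge to a unique positive fixed point $r_*$, and $m'(r_*)<1$.

Constants may depend on $\sigma$ and on a lower bound $r_-$ for the initial norm, but never on $n$ or $d$. The next lemma is proved in Section 5. Its last part is a form of the population convergence theorem of [12].

**Lemma 1.**

(a) *Uniformly in $r$, $u$ and $|\rho|\le1/2$,*
$$M([r,\rho,u])=m(r)\big(u+\lambda(r)\rho\,\theta^*\big)+O(\rho^2).$$

(b) *We have $\|M\|\le\tau$. For all small $r_->0$, $\inf_{\|\theta\|\ge r_-}\|M(\theta)\|>r_-$.*

(c) *For such $r_-$ and any $\rho_0>0$, there are $\delta_0>0$, $\gamma<1$, $T_0$ and $C$ with the following property. If $\delta_n\le\delta_0$, then every $\theta^0$ with norm at least $r_-$ and cosine at least $\rho_0$ satisfies*
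$$\|\theta^t-\theta^*\|\le\gamma^{t-T_0}+C\delta_n\qquad(t\ge T_0).$$

## 3 Main Theorems

Define the basins
$$\mathcal B_\pm=\{\theta^0:\limsup_t\|\theta^t\mp\theta^*\|\le1/2\}.$$
Given $r$, put $r_0=r$, $r_{t+1}=m(r_t)$ and $\Lambda_t=\prod_{j<t}\lambda(r_j)$. Let
$$h_r(v,y,g)=v\Big(\frac{\psi_r(y,g)}{m(r)}-g\Big),\qquad f_r=\sum_{t\ge0}\frac{h_{r_t}}{\Lambda_{t+1}},\qquad H_n(r,u)=\mathbb P_n f_r(V,Y,\langle u,Z\rangle).$$
The field $H_n$ is odd in $u$. It is centered, by the symmetry $(V,Y)\mapsto(-V,-Y)$.

**Theorem 1.** *Fix $\sigma\ge0$, $r_->0$ and $\vartheta>0$, and let $n/d\to\infty$. With probability tending to one, every $\theta^0=[r,\rho,u]$ with $r\ge r_-$ satisfies*
$$\rho>-H_n(r,u)+\vartheta\nu\ \Longrightarrow\ \theta^0\in\mathcal B_+,\qquad \rho<-H_n(r,u)-\vartheta\nu\ \Longrightarrow\ \theta^0\in\mathcal B_-.$$
*In these cases $\limsup_t\|\theta^t\mp\theta^*\|\le C\delta_n$. If $\sigma>0$, then for every such $r$ and $u$, some $\rho$ between the two thresholds gives a point in neither basin.*

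The widest good cone at norm $r$ is described by the *critical cosine*
$$\rho_n(r)=\sup\{\rho:[r,\rho,u]\notin\mathcal B_+\text{ for some }u\in S\}.$$
For standard Gaussians $G,G'$ with correlation $q$, independent of $(V,Y)$, let
$$\xi_r(q)=\mathbb E[f_r(V,Y,G)f_r(V,Y,G')].$$
Expanding in Hermite polynomials shows that $\xi_r$ is an odd power series with summable nonnegative coefficients. Its cubic coefficient is positive. Indeed, for $0<k<\infty$,
$$\mathbb E[\tanh(kG)(G^3-3G)]=k\,\mathbb E[\operatorname{sech}^2(kG)(G^2-1)]<0,$$
and the left side is also negative for $k=\infty$, so the terms of $f_r$ cannot cancel.

Let $\mathcal H_r$ be the centered Gaussian field on $S$ with covariance $\xi_r(\langle u,u'\rangle)$. This is a mixed spherical spin glass. Define
$$\mathcal E(\xi)=\inf_\phi\mathcal P_\xi(\phi),\qquad \mathcal P_\xi(\phi)=\frac12\Big\{\xi'(0)\phi(0)+\int_0^1\Big(\xi''\phi+\frac1\phi\Big)dq\Big\},\tag{1}$$
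where $\phi$ ranges over positive, nonincreasing, concave functions on $[0,1)$.

**Theorem 2.** *Fix $\sigma\ge0$ and $r_->0$. If $d\to\infty$ and $n/d\to\infty$, then*
$$\sup_{r\ge r_-}\Big|\sqrt{n/d}\;\rho_n(r)-\mathcal E(\xi_r)\Big|\to0\quad\text{in probability},$$
*and $0<\mathcal E(\xi_r)<\infty$. If $d$ and $r$ are fixed, then $\sqrt n\,\rho_n(r)$ converges in distribution to $\max_S\mathcal H_r$.*

**Remark 1.** The vectors $\pm\theta^*$ define the same model, so one might count either limit as a success. When $\sigma>0$, the last assertion of Theorem 1 shows that Theorem 2 is unchanged if $\mathcal B_+$ is replaced by $\mathcal B_+\cup\mathcal B_-$ in the definition of $\rho_n$.

Over a fixed direction $u$, the field $H_n$ is of order $n^{-1/2}$. In high dimensions this is below the resolution of Theorem 1. The next theorem shows that the same field still decides the outcome.

**Theorem 3.** *Fix $\sigma>0$ and $0<r<\infty$, and let $d\log n/n\to0$. Let $\theta^0=[r,\rho,u]$, where $\rho$ and $u$ may depend on $n$ but not on the data. Put $s=\operatorname{sgn}(\rho+H_n(r,u))$. For some $C=C(\sigma,r)$, with probability tending to one,*
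$$\|\theta^t-s\theta^*\|\le C(\delta_n+\nu)\qquad\text{for all }t\ge C\log n.$$
*In particular, if $\sqrt n\,\rho\to x\in[-\infty,\infty]$ and $\Phi$ is the standard normal distribution function, then*
$$\mathbb P(\theta^0\in\mathcal B_+)\to\Phi\big(x/\sqrt{\xi_r(1)}\big).$$

A uniformly random direction has $\sqrt n\,|\rho|\to\infty$ in probability. Unmodified EM from a random start therefore reaches the parametric rate in $O(\log n)$ steps, and it selects whichever of $\pm\theta^*$ was initially closer.

## 4 Relationship to Phase Retrieval

When $\sigma=0$, the operator $M_n$ attaches the signs of $\langle\theta,X_i\rangle$ to the magnitudes $|Y_i|$ and solves a least squares problem. This is alternating minimization for real phase retrieval [15]. The authors of [10] compare their cone with the sharp cosine threshold for PhaseMax [8], which concerns an anchor independent of the data. Theorem 2 gives a sharp threshold above which alternating minimization selects $\theta^*$ from every initial guess, including those built from the data.

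We evaluate the constant at both ends of the noise range. The proof is in Appendix A.

**Corollary 1.**

(a) *If $\sigma=0$, then for every $r$,*
$$\xi_r(q)=\tfrac{3\pi}2\arcsin q-3q,\qquad 5.36<\mathcal E(\xi_r)<5.38.$$

(b) *If $r<\infty$ is fixed and $\sigma\to\infty$, then $\mathcal E(\xi_r)\sim\sigma^2/\sqrt2$.*

## 5 Proof of Lemma 1

Let $\theta=r\omega$ have cosine $\rho\in(-1,1)$. In this section $G=\langle\omega,X\rangle$, so that $\operatorname{Cov}(Y,G)=\rho$. Regressing $X$ on $(Y,G)$ gives the decomposition $M(\theta)=A\theta^*+B\omega$ of [10], in the form
$$A=\frac{\mathbb E[\psi_r(Y,G)(Y-\rho G)]}{\tau^2-\rho^2},\qquad B=\frac{\mathbb E[\psi_r(Y,G)(\tau^2G-\rho Y)]}{\tau^2-\rho^2}.$$

(a) The function $A$ is odd in $\rho$ and $B$ is even. Differentiate the density of $(Y,G)$ and use $|\psi_r|\le|y|$. This shows that both are smooth on $|\rho|\le1/2$, with derivatives bounded uniformly in $r$. At $\rho=0$ we have $B=m(r)$ and
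$$\partial_\rho A=\tau^{-2}\,\mathbb E\big[\psi_r(Y,G)\,G\,(Y^2/\tau^2-1)\big]=\tau^{-2}\,\mathbb E[GY\partial_y\psi_r]=\frac{m(r)+rm'(r)}{\tau^2}.$$
Here we used Stein's lemma in $Y$, and then the identity $y\partial_y\psi_r=\psi_r+r\partial_r\psi_r$. This proves (a).

(b) The upper bound follows from Cauchy–Schwarz. For the lower bound,
$$\|M(\theta)\|\ge\langle\omega,M(\theta)\rangle=\mathbb E[YG\tanh(rYG/\sigma^2)].$$
The right side is positive, continuous in $\rho\in[-1,1]$, and nondecreasing in $r$. If $\sigma=0$, it does not depend on $r$. If $\sigma>0$, its ratio to $r$ tends to $(\tau^2+2\rho^2)/\sigma^2>1$ as $r\to0$, uniformly in $\rho$.

(c) We first check that $\|M(\theta)-\theta^*\|\le\gamma\|\theta-\theta^*\|$ on a small ball around $\theta^*$. Self-consistency of EM gives $\mathbb E[\psi_1(Y,V)\mid V]=V$, so $M(\theta^*)=\theta^*$. If $\sigma>0$, then
$$DM(\theta)=\sigma^{-2}\,\mathbb E\big[Y^2\operatorname{sech}^2(Y\langle\theta,X\rangle/\sigma^2)XX^\top\big].\tag{2}$$
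This is Lipschitz in $\theta$ with a constant free of $d$. Moreover,
$$0\preceq DM(\theta^*)=I-\sigma^{-2}\,\mathbb E\big[\operatorname{Var}(\psi_1(Y,V)\mid V)XX^\top\big]\prec I,$$
with eigenvalues free of $d$. If $\sigma=0$, then $M(\theta)-\theta^*=-2\,\mathbb E[VX\mathbf 1\{VG<0\}]$. In polar coordinates on $\operatorname{span}\{\theta,\theta^*\}$, this is $O(\alpha^2)$, where $\alpha$ is the angle between $\theta$ and $\theta^*$.

Next let $0<\rho<1$. The centered variable $\tau^2G-\rho Y$ is independent of $Y$, and $\psi_r$ is nondecreasing and nonconstant in $g$. Hence $B>0$. Similarly, $Y-\rho G$ is independent of $G$, so $A=\mathbb E[\partial_y\psi_r]$ by Stein's lemma. Now $\partial_y\psi_r$ is an odd function of $yg$ with the sign of $yg$. When $yg>0$, the density at $(y,g)$ exceeds the density at $(y,-g)$. Hence $A>0$, and $M$ strictly increases the cosine.

On the compact set $\{r_-\le r\le\infty,\ \rho\ge\rho_0\}$, the map $M$ induces a continuous self-map of the pairs $(r,\rho)$ that does not depend on $d$. Strict monotonicity of the cosine forces every limit point of an orbit onto the ray $\rho=1$. On that ray $M$ is constant if $\sigma=0$. Otherwise it is increasing and strictly concave, with fixed points $0$ and $1$. The set of limit points is closed and forward invariant, so it contains $\theta^*$.

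Every orbit thus enters the ball of contraction. By compactness, all orbits lie in the concentric ball of half the radius at a common time $T_0$.

Finally, $M$ is uniformly continuous on $\{\|\theta\|\ge r_-\}$. Its modulus is free of $d$, because comparing two points involves only three dimensions. For small $\delta_n$, the empirical orbit therefore lies in the ball at time $T_0$. From then on it stays there and satisfies $\|\theta^{t+1}-\theta^*\|\le\gamma\|\theta^t-\theta^*\|+\delta_n$. ∎

## 6 Proof of Theorem 1

Decrease $r_-$ so that $r_-\le1/4$ and Lemma 1(b) holds. With probability tending to one, $M_n$ then preserves $\{\|\theta\|\ge r_-\}$. All points below lie in this set. The plan is to show that near the equator, one EM step multiplies
$$\kappa([r,\rho,u])=\rho+H_n(r,u)$$
by $\lambda(r)$, up to an error $o_P(\nu)$.

Give pairs $(r,\omega)$ the distance $|1/r-1/r'|+\|\omega-\omega'\|$. Call a sequence of processes $F_n$ *regular* if $\mathbb E\sup|F_n|=O(\nu)$ and
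$$\lim_{\delta\to0}\limsup_n\ \nu^{-1}\,\mathbb E\sup_{\operatorname{dist}(x,x')\le\delta}|F_n(x)-F_n(x')|=0.$$
By Lemma A.1, $F_n(r,\omega)=(\mathbb P_n-P)[V\psi_r(Y,\langle\omega,X\rangle)]$ is regular. Since $\mathbb E\|\mathbb P_n[VZ]\|\le\nu$, so is
$$\widehat h_n(r,u):=\mathbb P_nh_r(V,Y,\langle u,Z\rangle)=\frac{F_n(r,u)}{m(r)}-\langle u,\mathbb P_n[VZ]\rangle.$$
The maps $r\mapsto(r_t,\Lambda_t)$ are continuous on $[r_-,\infty]$, and $\Lambda_t$ grows geometrically. Hence $H_n$ is regular too. By construction,
$$\lambda(r)H_n(r,u)=\widehat h_n(r,u)+H_n(m(r),u).\tag{3}$$

**Away from the equator.** Put $\lambda_1=1+1/(2\tau^2)$. By Lemma 1(a), the cosine of $M_n([r,\rho,u])$ is $\lambda(r)\rho+O(\rho^2+\delta_n)$. For suitable constants $L$ and $\rho_0$, this is at least $\lambda_1\rho$ whenever $L\delta_n<\rho\le\rho_0$. Together with Lemma 1(c), this gives
$$\rho>L\delta_n\ \Longrightarrow\ \limsup_t\|\theta^t-\theta^*\|\le C\delta_n.\tag{4}$$

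**Near the equator.** Fix $K$. The following estimates are uniform over $\theta=r\omega=[r,\rho,u]$ in the slab $|\rho|\le K\nu$. We have
$$M_n(\theta)-M(\theta)=\widehat\Sigma^{-1}\Big\{(\mathbb P_n-P)[\psi_r(Y,\langle\omega,X\rangle)X]-(\widehat\Sigma-I)M(\theta)\Big\}.\tag{5}$$
The term in braces and $\widehat\Sigma-I$ are both $O_P(\nu)$. Also $M(\theta)=m(r)u+O(\nu)$ and $\omega=u+O(\nu)$. Thus the $\theta^*$-component of (5) is
$$F_n(r,\omega)-m(r)\langle u,\mathbb P_n[VZ]\rangle+O_P(\nu^2)=m(r)\widehat h_n(r,u)+o_P(\nu).$$
By Lemma 1(a), the point $M_n(\theta)=[r',\rho',u']$ satisfies
$$r'=m(r)+O_P(\nu),\qquad u'=u+O_P(\nu),\qquad \rho'=\lambda(r)\rho+\widehat h_n(r,u)+o_P(\nu).$$
Regularity gives $H_n(r',u')=H_n(m(r),u)+o_P(\nu)$. Combining this with (3),
$$\kappa(M_n(\theta))=\lambda(r)\kappa(\theta)+o_P(\nu).\tag{6}$$

**Conclusion.** By taking $K$ large and then $n$ large, we can make the following hold with probability as close to one as we wish: $L\delta_n\le K\nu$, $\sup|H_n|\le K\nu$, and the error in (6) is at most $\vartheta\nu/(2\tau^2)$.

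Suppose $\kappa(\theta^0)>\vartheta\nu$. Each step taken from within the slab multiplies $\kappa$ by at least $\lambda_1$. Since $|\kappa|\le2K\nu$ in the slab, there is a first time, possibly $t=0$, when the orbit is outside it. At that time $\kappa>0$, so the cosine exceeds $-K\nu$. It must therefore exceed $K\nu$, and (4) applies. The case $\kappa(\theta^0)<-\vartheta\nu$ follows by oddness.

For the last assertion, (4) shows that the open ball of radius $3/4$ around $\theta^*$ lies in $\mathcal B_+$. Thus $\mathcal B_+$ is the union of the preimages of this ball under the iterates of $M_n$. If $\sigma>0$, then $M_n$ is continuous, so $\mathcal B_+$ and $\mathcal B_-$ are disjoint open sets. They cannot cover the arc $\rho\mapsto[r,\rho,u]$, which meets both. ∎

## 7 Proof of Theorem 2

By Theorem 1 and the oddness of $H_n$,
$$\rho_n(r)=\sup_{u\in S}H_n(r,u)+o_P(\nu)\quad\text{uniformly in }r\ge r_-.\tag{7}$$
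Fix $r$ and a function $\Psi$ with three bounded derivatives. We claim that
$$\mathbb E\,\Psi\Big(\nu^{-1}\sup_SH_n(r,\cdot)\Big)-\mathbb E\,\Psi\Big(d^{-1/2}\max_S\mathcal H_r\Big)\to0.\tag{8}$$

Let $\mathcal N$ be a $\delta$-net of $S$ with at most $(3/\delta)^d$ points. For $b\ge1$, put $\beta=bd$ and
$$Q(x)=\beta^{-1}\log\sum_{u\in\mathcal N}e^{\beta x_u},\qquad x\in\mathbb R^{\mathcal N}.$$
Then $0\le Q(x)-\max_ux_u\le b^{-1}\log(3/\delta)$. By the regularity of $H_n$ and Lemma A.3(a), it suffices to prove (8) with both suprema replaced by $Q$, for fixed $\delta$ and $b$.

Define independent random vectors $y_i,\tilde y_i\in\mathbb R^{\mathcal N}$ by
$$y_{i,u}=\frac{f_r(V_i,Y_i,\langle u,Z_i\rangle)}{\sqrt{nd}},\qquad \tilde y_{i,u}=\frac{\mathcal H_r^{(i)}(u)}{\sqrt{nd}},$$
where the $\mathcal H^{(i)}_r$ are independent copies of $\mathcal H_r$. These vectors are centered and have the same covariance. Their sums are distributed as $H_n/\nu$ and $\mathcal H_r/\sqrt d$, respectively.

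Let $\mu_x$ denote averaging over $\mathcal N$ with weights proportional to $e^{\beta x_u}$. The $j$th derivative of $t\mapsto Q(x+ty)$ is $\beta^{j-1}$ times the $j$th cumulant of $y$ under $\mu_{x+ty}$. For $0\le t\le1$ it follows that
$$\begin{aligned}|\partial_t^3\Psi(Q(x+ty))|&\le C\beta^2\mu_{x+ty}(|y|^3)\\&\le C\beta^2\mu_x(|y|^3e^{\beta|y|})\,\mu_x(e^{\beta|y|})\le C\beta^2\mu_x(|y|^3e^{2\beta|y|}).\end{aligned}$$
The second step uses Jensen's inequality on the normalizing constant. The third is Chebyshev's association inequality.

Now replace the $y_i$ by the $\tilde y_i$ one at a time, expanding around the sum $x$ of the other $n-1$ vectors. Since $x$ is independent of $y_i$ and $\tilde y_i$, the terms of order at most two cancel in expectation. For the same reason, the total remainder is at most
$$Cn\beta^2\max_u\mathbb E\big[|y_{1,u}|^3e^{2\beta|y_{1,u}|}+|\tilde y_{1,u}|^3e^{2\beta|\tilde y_{1,u}|}\big].$$
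Here $\beta/\sqrt{nd}=b\nu\to0$, and $|f_r|\le C|V|(|Y|+|G|)$ has a finite exponential moment. The remainder is therefore at most $Cn\beta^2(nd)^{-3/2}=Cb^2\nu$. This proves (8).

For fixed $d$, (7) and (8) give the result. If $d\to\infty$, they combine with Lemma A.3(b) to give convergence to $\mathcal E(\xi_r)$ for each $r$. Regularity makes $r\mapsto\nu^{-1}\sup_uH_n(r,u)$ asymptotically equicontinuous on the compact interval $[r_-,\infty]$, so the convergence is uniform. ∎

## 8 Proof of Theorem 3

Choose $r_-\le r$ as in Lemma 1(b). By passing to subsequences, we may assume that $\rho$ converges. If the limit is nonzero, Lemma 1(c) applies, so assume $\rho\to0$.

Put $b_n=|\rho|+n^{-1/2}$ and $\kappa=\rho+H_n(r,u)$. The law of $H_n(r,u)$ does not depend on $d$ or $u$, and $\sqrt nH_n(r,u)$ converges in distribution to $N(0,\xi_r(1))$. Hence $|\kappa|/b_n$ is bounded away from zero in probability. It also follows that the second assertion of the theorem is a consequence of the first.

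**An auxiliary orbit.** Write $\psi=\psi_1$. Run EM inside $(\theta^*)^\perp$ by setting $z^0=ru$ and
$$z^{t+1}=\mathbb P_n[ZZ^\top]^{-1}\mathbb P_n[\psi(Y,\langle z^t,Z\rangle)Z],$$
with the inverse taken on that subspace. Lemma A.1(a) gives $\sup_t\|z^{t+1}-M(z^t)\|=O_P(\nu)$. Therefore $z^t=r_tu+o_P(1)$ for each fixed $t$. Since $r_t\to r_*$ and $m$ is a contraction near $r_*$, we also have
$$\sup_t\big|\|z^t\|-r_t\big|=o_P(1).\tag{9}$$
The normal equations for $z^{t+1}$ give the exact identity
$$M_n(z^t)=z^{t+1}+\zeta_t\widehat\Sigma^{-1}\theta^*,\qquad \zeta_t=\mathbb P_n\big[V\big(\psi(Y,\langle z^t,Z\rangle)-\langle z^{t+1},Z\rangle\big)\big].\tag{10}$$

Condition on all the $Z_i$, $|V_i|$ and $|Y_i|$. This fixes the whole auxiliary orbit, while the signs of the $V_i$ remain independent and uniform. So each $\zeta_t$ is a Rademacher sum, with conditional variance at most
$$\frac2n\Big(\mathbb P_n[V^2Y^2]+\sup_j\|z^j\|^2\,\|\mathbb P_n[V^2ZZ^\top]\|\Big)=O_P(1/n)$$
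by Lemma A.2. Chebyshev's inequality and a union bound give
$$\bar\zeta:=\sup_t\frac{|\zeta_t|}{t+1}=O_P(n^{-1/2}).$$

For fixed $t$, the difference $\zeta_t-r_{t+1}\widehat h_n(r_t,u)$ is also a Rademacher sum. Using $(\tanh x-\tanh x')^2\le2|x-x'|$, its conditional variance is at most
$$\frac Cn\,\mathbb P_n\big[V^2|Y|^3|\langle z^t-r_tu,Z\rangle|+V^2\langle z^{t+1}-r_{t+1}u,Z\rangle^2\big].$$
This is $o_P(1/n)$ by Cauchy–Schwarz and Lemma A.2. Thus
$$\zeta_t=r_{t+1}\widehat h_n(r_t,u)+o_P(n^{-1/2}).\tag{11}$$

**The first steps.** Let $\Delta_t=\theta^t-z^t$. By (10), Lemma A.2 and the Lipschitz property of (2),
$$\begin{gathered}\Delta_{t+1}=DM(z^t)\Delta_t+\zeta_t\theta^*+e_t,\\ \|e_t\|\le C\|\Delta_t\|^2+o_P(1)\big(\|\Delta_t\|+|\zeta_t|\big),\end{gathered}\tag{12}$$
where the $o_P(1)$ does not depend on $t$.

Let $z\perp\theta^*$ have norm $\ell$. By Lemma 1(a), $DM(z)$ multiplies $\theta^*$ by $\lambda(\ell)m(\ell)/\ell$ and preserves $(\theta^*)^\perp$. Its eigenvalues there are $m'(\ell)$ and $m(\ell)/\ell$, and $0\le m'(\ell)\le m(\ell)/\ell$.

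We have $\Delta_0=r\rho\theta^*+O(\rho^2)$. Induction using (3), (11) and (12) gives, for each fixed $T$,
$$\Delta_T=r_T\big(\Lambda_T\kappa-H_n(r_T,u)\big)\theta^*+o_P(b_n).\tag{13}$$

**The remaining steps.** Put $c=1/(10\tau^2)$ and $a_t=s\langle\Delta_t,\theta^*\rangle$. Let $\Delta_t^\perp$ be the part of $\Delta_t$ orthogonal to $\theta^*$. Consider the conditions
$$a_t\ge b_n,\qquad \|\Delta_t^\perp\|\le a_t,\qquad (t+1)\bar\zeta\le ca_t.\tag{14}$$
The variance of $H_n(r_T,u)$ is at most $C/n$ uniformly in $T$, while $\Lambda_T$ grows geometrically. So for any $p>0$, (9) and (13) let us fix $T\ge1/c$ with the following property. For large $n$, with probability at least $1-p$, (14) holds at $t=T$, and $m(\|z^t\|)/\|z^t\|\in[1-c,1+c]$ for all $t\ge T$.

Suppose (14) holds at some $t\ge T$ and $a_t\le\bar a$, where $\bar a$ is a small constant. Outside a single event of vanishing probability, $\|e_t\|\le ca_t$. Then (12) gives
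$$a_{t+1}\ge\big((1+10c)(1-c)-2c\big)a_t\ge(1+6c)a_t,\qquad \|\Delta^\perp_{t+1}\|\le(1+2c)a_t.$$
Hence (14) holds at $t+1$, and $a_t$ exceeds $\bar a$ within $O(\log n)$ further steps.

At that time $s\langle\theta^t,\theta^*\rangle>\bar a$ and $r_-\le\|\theta^t\|\le\tau+1$. Applying Lemma 1(c) to $s\theta^t$ gives the asserted bound. The constants in it do not depend on $p$, because $T\le\log n$ for large $n$. Letting $p\to0$ completes the proof. ∎

## 9 Discussion

The simulation in [10] has $d=2$, $n=1000$ and $\sigma=r=1$. In two dimensions the equator consists of two points $\pm u$. By Theorem 1, the transitions on the two half circles occur at opposite cosines $\mp H_n(1,u)+o_P(n^{-1/2})$. The location of the transition is thus a centered sampling fluctuation, and the anti-contractive region of the population operator does not shift it. A rough numerical evaluation, which no proof above uses, gives $\sqrt{\xi_1(1)/1000}\approx0.08$. On that scale the reported $0.2$ is a fairly large draw.

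For $d\ge3$ the boundary is not merely a tilted hyperplane. Take orthogonal $u,u'\in S$ and put $u''=(u+u')/\sqrt2$. The cubic term of $\xi_r$ makes the covariance of $\mathcal H_r$ at these three points nonsingular. In the setting of Theorem 3, it follows that with positive limiting probability the starts $ru$ and $ru'$ lead to $\theta^*$ while $ru''$ leads to $-\theta^*$.

Our results are asymptotic. We have not determined the critical cosine at a fixed ratio $n/d$, and we do not know whether Theorem 3 holds for $\sigma=0$ or without the factor $\log n$.

## A Appendix

Say that a class $\mathcal F$ with envelope $F$ has *dimension $O(d)$* if, for every finitely supported probability measure $\mu$ and every $0<x\le1$, it can be covered by $(C/x)^{Cd}$ balls of radius $x\|F\|_{L^2(\mu)}$ in $L^2(\mu)$. For such a class, [16, Theorem 2.14.1] gives
$$\mathbb E\sup_{\mathcal F}|(\mathbb P_n-P)f|\le C\nu\|F\|_{L^2(P)}.\tag{A.1}$$
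If $F=1$ and $\sup_{\mathcal F}Pf^2\le s^2\le1$, then [6, Corollary 5.1] gives
$$\mathbb E\sup_{\mathcal F}|(\mathbb P_n-P)f|\le C\big(\nu s\sqrt{\log(e/s)}+\nu^2\log(e/s)\big).\tag{A.2}$$

Let $W=YX$. Composing a fixed bounded monotone function with the linear forms in $W$ gives a class of dimension $O(d)$ [16, Section 2.6]. The property is preserved by unions, differences and products of two bounded classes, and by multiplication by a fixed function. In particular, it holds for the class $\mathcal T$ of all functions $\tanh\langle b,W\rangle$ and $\operatorname{sgn}\langle b,W\rangle$ with $b\in\mathbb R^d$. Each $\psi_r(Y,\langle\omega,X\rangle)$ equals $Y\mathsf t$ for some $\mathsf t\in\mathcal T$.

**Lemma A.1.** *Let $n/d\to\infty$.*

(a) *$\mathbb E\sup_{\mathsf t\in\mathcal T}\|(\mathbb P_n-P)[\mathsf tW]\|\le C\nu$. Consequently $\delta_n=O_P(\nu)$.*

(b) *The process $F_n$ of Section 6 is regular.*

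*Proof.* (a) Put $c_k(x)=\operatorname{sgn}(x)\min\{1,(|x|-k)_+\}$, so that
$$x=\sum_{k=0}^{K-1}c_k(x)+\operatorname{sgn}(x)(|x|-K)_+.$$
We apply this to $x=\langle w,W\rangle$ with $\|w\|=1$, whose tails are at most $Ce^{-ck}$ uniformly in $w$. Apply (A.2) to each class $\{\mathsf t\,c_k(\langle w,W\rangle)\}$, with $s^2=\min\{1,Ce^{-ck}\}$. The sum over $k<K$ is at most $C(\nu+\nu^2K^2)$.

The remainder contributes at most
$$\mathbb E\sup_w(\mathbb P_n+P)(|\langle w,W\rangle|-K)_+\le Ce^{-cK}+C\sqrt{P\|W\|^2/n},$$
by symmetrization and the contraction principle. Since $P\|W\|^2\le Cd$, the choice $K=\lceil c^{-1}\log(e/\nu)\rceil$ proves the bound. The statement about $\delta_n$ follows from (5) and the standard estimate $\|\widehat\Sigma-I\|=O_P(\nu)$.

(b) The bound on the supremum is (A.1) with envelope $|VY|$. An increment over distance at most $\delta$ has the form $(\mathbb P_n-P)[VY(\mathsf t-\mathsf t')]$, where $P(\mathsf t-\mathsf t')^2\le s(\delta)^2$ and $s(\delta)\to0$. This holds uniformly in $d$ by dominated convergence and compactness, since only three dimensions are involved.

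By (A.1), the part of the increment on $\{|VY|>K\}$ contributes at most $C\nu\|VY\mathbf 1\{|VY|>K\}\|_2$. The other part contributes at most $2K$ times the right side of (A.2), with $s=s(\delta)$. Divide by $\nu$, and let $n\to\infty$, then $\delta\to0$, then $K\to\infty$. ∎

**Lemma A.2.** *Let $\sigma>0$ and $d\log n/n\to0$. Then $\|(\mathbb P_n-P)[U^2XX^\top]\|=o_P(1)$ for $U\in\{V,Y\}$, and $\sup_\theta\|DM_n(\theta)-DM(\theta)\|=o_P(1)$.*

*Proof.* Condition on the $(V_i,Y_i)$. Bernstein's inequality on a $1/4$-net of $S$ gives, on $(\theta^*)^\perp$,
$$\|\mathbb P_n[U^2(ZZ^\top-I)]\|=O_P\Big(\nu\sqrt{\mathbb P_nU^4}+\nu^2\max_iU_i^2\Big)=o_P(1).$$
The remaining terms $(\mathbb P_n-P)U^2$, $(\mathbb P_n-P)[U^2V^2]$ and $\mathbb P_n[U^2VZ]$ are $O_P(\nu)$ by second moments. This proves the first claim.

By (2) and its empirical version, the second claim follows if $(\mathbb P_n-P)[(1-\mathsf t^2)\langle w,W\rangle^2]=o_P(1)$ uniformly in $\mathsf t\in\mathcal T$ and unit $w$. Write $\langle w,W\rangle^2=J_w+R_w$, with $J_w=\min\{\langle w,W\rangle^2,K\}$.

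By (A.1), the deviations of $J_w$ and of $(1-\mathsf t^2)J_w$ are uniformly $o_P(1)$. By the first claim, the same then holds for $R_w\ge0$. The deviation of $(1-\mathsf t^2)R_w$ is therefore at most
$$(\mathbb P_n+P)R_w\le2\sup_wPR_w+o_P(1),$$
and $\sup_wPR_w\to0$ as $K\to\infty$, uniformly in $d$. ∎

For the next lemma we use the ground state formula [9, Theorem 1.3 and (1.2.3)], also obtained in [4]. Let $\xi_0$ be a polynomial with nonnegative coefficients and no terms of degree below two. Let $\mathcal H_0$ be the centered Gaussian field on the unit sphere of $\mathbb R^N$ with covariance $\xi_0(\langle u,u'\rangle)$. Then for $h\ge0$,
$$\lim_{N\to\infty}\mathbb E\max_u\big\{N^{-1/2}\mathcal H_0(u)+hu_1\big\}=\mathcal E\big(h^2q+\xi_0(q)\big).\tag{A.3}$$

**Lemma A.3.** *Fix $r$, and write $\mathcal H=\mathcal H_r$ and $\xi=\xi_r$.*

(a) *$\mathbb E\sup_{\|u-u'\|\le\delta}|\mathcal H(u)-\mathcal H(u')|\le C\sqrt{d\,\delta\log(e/\delta)}$ for $0<\delta\le1$.*

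(b) *As $d\to\infty$, $d^{-1/2}\max_S\mathcal H\to\mathcal E(\xi)\in(0,\infty)$ in probability.*

*Proof.* Let $k:\mathbb R\to[-1,1]$ be monotone, and let $G,G'$ have correlation $q$. Then
$$\mathbb E(k(G)-k(G'))^2\le4\sup_x\mathbb P(x\text{ lies between }G\text{ and }G')\le C\sqrt{1-q}.$$
Apply this to each term of $f_r$, conditionally on $(V,Y)$. It shows that the canonical distance of $\mathcal H$ is at most $C\|u-u'\|^{1/2}$. The covering numbers of $S$ in this distance are thus at most $(C/x)^{2d}$. Dudley's inequality gives (a), and also $\mathbb E\max\mathcal H\le C\sqrt d$.

For (b), let $\xi^{(p)}$ be the Taylor polynomial of $\xi$ of degree $p$. Split $\mathcal H$ into independent fields with covariances $\xi^{(p)}$ and $\xi-\xi^{(p)}$. The second field has a smaller canonical distance than $\mathcal H$, and its variance tends to zero as $p\to\infty$. By Dudley's inequality, its expected supremum divided by $\sqrt d$ tends to zero, uniformly in $d$.

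The linear part of the first field is $\sqrt{\xi'(0)}\langle g,u\rangle$, with $g$ standard Gaussian and $\|g\|/\sqrt d\to1$. By rotation invariance and (A.3), the expected maximum of that field, divided by $\sqrt d$, tends to $\mathcal E(\xi^{(p)})$. With Gaussian concentration, this gives
$$d^{-1/2}\max\mathcal H\to E_\infty:=\lim_p\mathcal E(\xi^{(p)})<\infty.$$

It is clear from (1) that $E_\infty\le\mathcal E(\xi)$. For the converse, take near-minimizers $\phi_p$ of $\mathcal P_{\xi^{(p)}}$. Concavity gives $\phi_p(q)\ge(1-q)\phi_p(0)$, so
$$2\mathcal P_{\xi^{(p)}}(\phi_p)\ge\xi^{(p)}(1)\phi_p(0)+1/\phi_p(0).$$
Thus $E_\infty\ge\sqrt{\xi(1)}>0$, and the $\phi_p$ are uniformly bounded. By Helly's theorem, a subsequence converges pointwise to a nonincreasing concave $\phi$. Fatou's lemma gives $\mathcal P_\xi(\phi)\le E_\infty$, which also forces $\phi>0$ on $[0,1)$. ∎

*Proof of Corollary 1.* (a) Here $m\equiv2/\pi$ and $\lambda\equiv2$, so $f_r=\frac\pi2V|V|\operatorname{sgn}G-VG$. The formula for $\xi_r$ follows from
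$$\mathbb E[\operatorname{sgn}G\operatorname{sgn}G']=\tfrac2\pi\arcsin q,\qquad \mathbb E[G'\operatorname{sgn}G]=q\sqrt{2/\pi},\qquad \mathbb E|V|^3=2\sqrt{2/\pi}.$$
By scaling, $\mathcal E(\xi_r)=\sqrt{3\pi/2}\,\mathcal E(\chi)$, where $\chi(q)=\arcsin q-2q/\pi$.

Let $q_0\approx0.5679$ solve $\chi'(q)=q\chi''(q)$, and let $q_1=1/\sqrt2$. The function
$$g=(\chi'')^{-1/2}=q^{-1/2}(1-q^2)^{3/4}$$
is decreasing, convex on $(0,q_1]$ and concave on $[q_1,1)$. Put $\phi_0(q)=g(\max\{q,q_0\})$ and $\Gamma(q)=\chi'(q)-q\chi''(q_0)$. On $[0,q_0]$ the function $\Gamma$ decreases to zero. For any admissible $\phi$, integration by parts gives
$$2\mathcal P_\chi(\phi)-2\mathcal P_\chi(\phi_0)=-\int_0^{q_0}\Gamma\,d\phi+\int_0^1\frac{(\phi-\phi_0)^2}{\phi\,\phi_0^2}\,dq\ge0.\tag{A.4}$$
Hence
$$\mathcal E(\chi)\ge\mathcal P_\chi(\phi_0)=q_0\sqrt{\chi''(q_0)}+\int_{q_0}^1\sqrt{\chi''}\,dq\approx0.5731+1.8997=2.4728.$$

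For an upper bound, let $\ell(q)=3/\sqrt2-2q$ be the tangent to $g$ at $q_1$. Take $\phi=\min\{g(q_0),\ell\}$ on $[0,q_1]$ and $\phi=g$ afterwards. This function is admissible. It differs from $\phi_0$ only on $[q_0-0.003,q_1]$, where both exceed $0.7$, and the difference is at most $g(q_0)-\ell(q_0)<0.006$. Also $\Gamma<0.004$ on $[q_0-0.003,q_0]$. So (A.4) is less than $10^{-4}$. Multiplying by $\sqrt{3\pi/2}\approx2.1708$ proves (a).

(b) The proof of Lemma A.3 and the choice of a constant $\phi$ in (1) give
$$\xi_r'(0)\le\mathcal E(\xi_r)^2\le\xi_r'(1).$$
By the Hermite expansion, $\xi_r'(0)=\|\mathbb E[\partial_gf_r\mid V,Y]\|_2^2$ and $\xi_r'(1)=\|\partial_gf_r\|_2^2$.

Write $Y=V+\sigma N$. By Stein's lemma, $m(\ell)/\ell=\sigma^{-2}\mathbb E[Y^2\operatorname{sech}^2(\ell YG/\sigma^2)]$. At $\ell=c\sigma$, for any fixed $c>0$, this has a limit below one. Hence $r_*=o(\sigma)$. Every $r_t$ lies between $r$ and $r_*$, so $\sup_tr_t=o(\sigma)$.

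Dominated convergence now gives, uniformly in $t$,
$$\lambda(r_t)-1\sim2/\sigma^2,\qquad \partial_gh_{r_t}\to V(N^2-1)\ \text{ in }L^2.$$
Therefore $\sum_t\Lambda_{t+1}^{-1}\sim\sigma^2/2$, and $\sigma^{-2}\partial_gf_r\to V(N^2-1)/2$ in $L^2$. Both $\xi'_r(0)$ and $\xi_r'(1)$ are thus asymptotic to $\sigma^4/2$. ∎
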